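# Sharp Error Bounds for Markov Approximations of Gaussian Process State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety certificates for Gaussian process state space models are often computed as if the transition function were drawn afresh at every step, although the model draws it once. We determine the resulting error for nondegenerate Gaussian noise, state feedback, and an initial state with a bounded density. The error in the probability of remaining in a bounded set over a finite horizon is at most a constant times the cut norm of the posterior covariance. For fully actuated plants and two steps, this order is attained for every kernel that depends only on the state. For any fixed, bounded, continuous kernel, $N$ random training points that cover the closed loop make the cut norm $O(1/N)$, even if they barely reduce the posterior variance. Under stability and coverage conditions and a correct prior, the same rate holds for the law of the state uniformly in time. Designs that are optimal for the Markov model are then within $O(1/N)$ of the safest covered state feedback. The constants in these upper bounds do not depend on the smoothness or length scale of the kernel.

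## I. Introduction

A Gaussian process state space model (GPSSM) describes an unknown plant by a distribution over transition functions. The plant is a single draw, so prediction errors at different times are correlated and the state is not a Markov process. Much of the work on prediction, policy search, and stability [3]–[5] instead uses a Markov chain in which the function is redrawn at each step. This is called the independence assumption.

The assumption also underlies the probabilistic invariant sets of Griffioen, Zhong, Arcak, Zamani, and Caccamo [1], which build on [2] and motivate this paper. Their analysis requires the model error to have mean zero given the current state. This holds for the Markov chain. It generally fails when the function is drawn once, because the state then carries information about the function.

Hewing et al. [6] and Ridderbusch et al. [7] show by examples that the assumption can seriously underestimate uncertainty. The examples in [6] also indicate that a process with a short length scale acts like noise. Beckers and Hirche [8] bound prediction errors of finite-memory approximations, and [9, Sec. 5.3] surveys ways to avoid the assumption. Rigorous alternatives use uniform error bounds [10] or sampled functions [11], with guarantees that depend on the regularity of the kernel. For finite Markov decision processes, Mannor et al. [12] obtain a related bias of order $1/N$ in value estimates. We know of no earlier result that gives the order of the closed-loop error of the independence assumption, or a rate that is uniform over kernels.

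In this paper, we show that the error is governed by the cut norm of the posterior covariance, which can be far smaller than the posterior variance. We assume nondegenerate Gaussian noise, bounded continuous kernels, state feedback, and an initial state with a bounded density. The results are as follows.

1. The error in a finite-horizon safety probability on a bounded set is at most a constant times the cut norm (Theorem 2). For fully actuated plants and two steps, a matching lower bound holds for each kernel that depends only on the state (Theorem 3).
2. After $N$ independent observations, the cut norm with respect to the sampling distribution is $O(1/N)$ for every fixed kernel (Theorem 1).
3. If the posterior mean of the closed loop is stable and the initial state is bounded, a weighted cut norm bounds the error in the law of the state at all times (Theorem 4).
4. For controllers covered by the data, optimizing safety in the Markov model is optimal for the GPSSM up to $O(1/N)$. This holds over a finite horizon (Theorem 5) and, under a correct prior with a stable mean, for the all-time criterion of [1] (Theorem 6).

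The errors are additive, and the constants can be large when the noise is small.

Section II defines the two models. Section III compares them. Section IV treats controller design, Section V gives examples, and Section VI concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm and the norm of $\ell^2$, and $\operatorname{vol}$ for volume. The densities of $\mathcal N(0,I_n)$ and $\mathcal N(0,I_n/2)$ are $\varphi$ and $\psi$, so that $\varphi=\psi*\psi$. We set $\varphi_i(v)\triangleq v_i\varphi(v)=-\partial_i\varphi(v)$. Constants $C$ may change from line to line.

## II. Gaussian Process State Space Models

### A. Prior Model

Let $z_t\triangleq(x_t,u_t)\in\mathbb R^n\times\mathbb R^m$ and

$$x_{t+1}=g(z_t)+w_t,\tag{1}$$

where the $w_t\sim\mathcal N(0,Q)$ are independent and $Q\succ0$ is diagonal. We rescale the state so that $Q=I_n$. The components $g_i$ are independent Gaussian processes with Borel mean functions $\mu^0_i$ and kernels $k_i$.

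**Assumption 1.** Each $k_i$ is continuous, and $k_i(z,z)\le\kappa$ for all $z$.

The kernels need not be stationary. The reproducing kernel Hilbert space $\mathcal H_i$ is separable, so $k_i(z,z')=\langle\Psi_i(z),\Psi_i(z')\rangle$ for a continuous map $\Psi_i$ into $\ell^2$.

### B. Posterior Model

The data $\mathcal D$ consist of training inputs $\bar z_j$ and noisy successor states. Given $\mathcal D$, we have $g=\mu+f$, where $\mu$ is the posterior mean and the $f_i$ are independent centered Gaussian processes. By the Woodbury identity, their covariances are $c_i(z,z')=\langle\Phi_i(z),\Phi_i(z')\rangle$, where

$$\Phi_i(z)\triangleq\Big(I+\sum_j\Psi_i(\bar z_j)\Psi_i(\bar z_j)^T\Big)^{-1/2}\Psi_i(z).\tag{2}$$

We use the jointly measurable version $f_i(z)=\sum_l\xi_{il}\Phi_{il}(z)$ with independent standard normal $\xi_{il}$. We set $\Sigma(z)\triangleq\operatorname{Diag}(c_1(z,z),\dots,c_n(z,z))$. Unless stated otherwise, probabilities are conditional on $\mathcal D$.

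### C. Problem Formulation

A *state-feedback controller* $\Pi$ is a sequence of stochastic kernels $\Pi_t(du|x)$. It may be deterministic, discontinuous, or time-varying, and it may depend on $\mathcal D$. The initial state, the noise, and any randomization in the controller are independent of each other and of $g$.

In the *fixed model*, $g$ is drawn once from the posterior and used in (1) at all times. Its law is denoted by $\Pr$. In the *resampled model*, each step uses an independent copy of $g$, so that

$$x_{t+1}\mid z_0,\dots,z_t\ \sim\ \mathcal N\big(\mu(z_t),\,\Sigma(z_t)+I_n\big).\tag{3}$$

Its law is denoted by $\overline{\Pr}$.

Let the safe set $X$ be a bounded Borel set of positive volume, let $U$ be the input constraint set, and let $S_T\triangleq\{x_0,\dots,x_T\in X\}$.

**Problem 1.** Bound $|\Pr(F)-\overline{\Pr}(F)|$ uniformly over kernels and controllers, for $F=S_T$ and, uniformly in $t$, for $F=\{x_t\in X,\ u_t\in U\}$.

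The second family of events defines safety in [1].

## III. The Error of Resampling

### A. Cut Norms

The following is a form of the cut norm of Frieze and Kannan [13].

**Definition 1.** For a finite measure $\nu$ on $\mathbb R^{n+m}$, let

$$\Gamma_i(\nu)\triangleq\sup_{|a|\le1}\iint a(z)c_i(z,z')a(z')\,\nu(dz)\nu(dz')=\sup_{|a|\le1}\Big|\int a\,\Phi_i\,d\nu\Big|^2.\tag{4}$$

The *cut norm* is $\Gamma(\nu)\triangleq\sum_i\Gamma_i(\nu)$. Its value for the prior is $\Gamma^0(\nu)$.

Thus $\Gamma_i$ is the largest variance of an integral of $f_i$ against a weight bounded by one. By duality and (2),

$$\sqrt{\Gamma_i(\nu)}=\sup_{|v|\le1}\int|\langle v,\Phi_i\rangle|\,d\nu=\sup\Big\{\int|h|\,d\nu:\ \|h\|_{\mathcal H_i}^2+\sum_jh(\bar z_j)^2\le1\Big\}.\tag{5}$$

**Lemma 1.** There is a measure $\lambda_i\ll\nu$ of mass at most one such that, for every bounded Borel function $a$,

$$\Big|\int a\,\Phi_i\,d\nu\Big|^2\le\frac\pi2\,\Gamma_i(\nu)\int a^2\,d\lambda_i.\tag{6}$$

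*Proof.* We use the little Grothendieck theorem [14, Sec. 5]. If $K$ is compact and $\mathcal T$ is a bounded operator from $C(K)$ to a real Hilbert space, then some probability measure $\lambda$ satisfies $|\mathcal Ta|^2\le\frac\pi2\|\mathcal T\|^2\int a^2d\lambda$ for all $a$.

Apply this to $\mathcal Ta=\int a\Phi_i\,d\nu$ on the one-point compactification of $\mathbb R^{n+m}$. The inequality extends to bounded Borel $a$ by density in $L^2(\lambda+\nu)$. Changing $a$ on a $\nu$-null set does not change $\mathcal Ta$, so the part of $\lambda$ singular to $\nu$ can be discarded. ∎

Let $\omega$ range over a $\sigma$-finite measure space. Let $a(z,\omega)$ and $a'(z',\omega)$ be measurable, and bounded for each $\omega$. Applying (6) for each $\omega$ and then the Cauchy–Schwarz inequality gives

$$\Big|\iiint a(z,\omega)c_i(z,z')a'(z',\omega)\,\nu(dz)\nu'(dz')\,d\omega\Big|\le\frac\pi2\sqrt{\Gamma_i(\nu)\Gamma_i(\nu')}\ \sup_z\|a(z,\cdot)\|_{L^2}\ \sup_{z'}\|a'(z',\cdot)\|_{L^2}.\tag{7}$$

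The next theorem shows how data reduce the cut norm. It is related to the pinning lemma [15], by which random observations weaken correlations, and to bounds for kernel quadrature [16].

**Theorem 1.** (a) Any $N$ training inputs leave $\Gamma(\nu)\ge\Gamma^0(\nu)/(1+N\kappa)$.

(b) Fix the kernels, and let $\zeta_1,\dots,\zeta_N$ be independent with law $\rho$. With probability at least $1-\delta$, every data set whose inputs include these points satisfies

$$\Gamma(\rho)\le\gamma_N\triangleq\frac nN\Big(1+2\sqrt\kappa+\sqrt{\tfrac\kappa2\log\tfrac n\delta}\Big)^2.\tag{8}$$

*Proof.* Part (a) follows from (5) and $h(z)^2\le\kappa\|h\|_{\mathcal H_i}^2$. For (b), let

$$Z_i\triangleq\sup_{\|h\|_{\mathcal H_i}\le1}\Big(\int|h|\,d\rho-\frac1N\sum_j|h(\zeta_j)|\Big).$$

Any $h$ admissible in (5) has $\frac1N\sum_j|h(\zeta_j)|\le N^{-1/2}$. Hence $\sqrt{\Gamma_i(\rho)}\le N^{-1/2}+Z_i$.

Let $\epsilon_j$ be independent random signs. Symmetrization and the contraction principle [17] give

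$$\mathbb EZ_i\le\frac2N\,\mathbb E\Big|\sum_j\epsilon_j\Psi_i(\zeta_j)\Big|\le2\sqrt{\kappa/N}.$$

Changing one $\zeta_j$ changes $Z_i$ by at most $\sqrt\kappa/N$. By McDiarmid's inequality, $Z_i\le\mathbb EZ_i+\sqrt{\kappa\log(n/\delta)/(2N)}$ with probability at least $1-\delta/n$. A union bound over $i$ gives (8). ∎

### B. Safety over a Finite Horizon

We connect the two models by Gaussian interpolation, as in Slepian's comparison argument [18]. Let $f^{(0)},f^{(1)},\dots$ be independent copies of $f$. For $\tau\in[0,1]$, set

$$f_t^\tau\triangleq\sqrt\tau f+\sqrt{1-\tau}\,f^{(t)},\qquad g_t^\tau\triangleq\mu+f_t^\tau.$$

Let $\mathbb E_\tau$ refer to the system $x_{t+1}=g_t^\tau(z_t)+w_t$. This is the fixed model for $\tau=1$ and the resampled model for $\tau=0$.

**Lemma 2.** For any causal controller, any initial law, and any event $F$ determined by $z_0,\dots,z_{T-1},x_T$,

$$\Pr(F)-\overline{\Pr}(F)=\int_0^1\sum_{0\le s<t<T}\ \sum_{i=1}^n\mathbb E_\tau\big[\mathbf 1_F\,c_i(z_s,z_t)\,w_{s,i}\,w_{t,i}\big]\,d\tau.\tag{9}$$

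*Proof.* Take as reference measure the initial law, the controller's kernels, and Lebesgue measure for $x_1,\dots,x_T$. The path then has density $\mathbb E\prod_t\varphi(x_{t+1}-g_t^\tau(z_t))$, where the path is held fixed inside the expectation.

For a fixed path, the vector $(g^\tau_{t,i}(z_t))_{t,i}$ is Gaussian. Its mean does not depend on $\tau$. The only covariances that do are those between entries $(s,i)$ and $(t,i)$ with $s\ne t$, which equal $\tau c_i(z_s,z_t)$.

The derivative of a Gaussian expectation with respect to an off-diagonal covariance is the expectation of the corresponding mixed partial derivative. Here that partial derivative replaces $\varphi$ by $\varphi_i$ in factors $s$ and $t$, which inserts the weight $w_{s,i}w_{t,i}$. Integrating over $F$ and $\tau$ gives (9). Fubini's theorem applies since $|c_i|\le\kappa$. ∎

For a state-feedback controller, define $\nu_t(dz)\triangleq\mathbf 1_X(x)\,dx\,\Pi_t(du|x)$.

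**Theorem 2.** (a) Suppose that $x_0$ has a density bounded by $b\ge1$. Then every state-feedback controller satisfies

$$|\Pr(S_T)-\overline{\Pr}(S_T)|\le b\binom T2\max\{1,\operatorname{vol}(X)^{1/2}\}\ \max_{t<T}\Gamma(\nu_t).\tag{10}$$

(b) Suppose that a causal, possibly history-dependent, controller satisfies $\mathbf 1_X(x)\,dx\,\Pi_t(du|\text{past},x)\le\nu$ for all $t$ and all pasts. Then, for any initial law,

$$|\Pr(S_T)-\overline{\Pr}(S_T)|\le\binom T2\sqrt{n\kappa\,\Gamma(\nu)}.\tag{11}$$

The theorem places no condition on the posterior mean. Part (b) comes from taking absolute values in (9). Part (a) retains the cancellations in $c_i$, using the fact that $z_s$ influences $z_t$ only through a noisy intermediate state.

*Proof.* (a) Fix $\tau$, $s<t$, and $i$. Condition on all the functions $g^\tau_0,g^\tau_1,\dots$, so that the state is a Markov chain. Let $q(x)$ be the density of $x_s$ on the event $S_s$, and let

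$$\chi(z')\triangleq\mathbb E\big[w_{t,i}\mathbf 1\{x_{t+1},\dots,x_T\in X\}\mid z_t=z'\big]$$

under the same conditioning. Since $\varphi\le1$, we have $0\le q\le b$. Also $|\chi|\le\mathbb E\max\{w_{t,i},0\}=(2\pi)^{-1/2}$. The corresponding term of (9) equals

$$\mathbb E\iiint q(x)D_1(z,y)\ c_i(z,z')\ D_2(y,x')\chi(z')\ \nu_s(dz)\,\nu_t(dz')\,dy,\tag{12}$$

where $D_1$ and $D_2$ are as follows.

- If $t\ge s+2$, then $D_1(z,y)=\varphi_i(y-g_s^\tau(z))$, and $D_2(y,\cdot)$ is the density of $x_t$ on the event $\{x_{s+1},\dots,x_{t-1}\in X\}$, given $x_{s+1}=y$. Here $\int D_1^2\,dy\le1$ and $0\le D_2(y,x')\le\mathbf 1_X(y)$.
- If $t=s+1$, we use $\varphi_i=-(\partial_i\psi)*\psi$ and take $D_1(z,y)=-\partial_i\psi(y-g_s^\tau(z))$ and $D_2(y,x')=\psi(x'-y)$. Here $\int D_1^2\,dy=\int D_2^2\,dy=(2\pi)^{-n/2}\le1$.

Apply (7) with $\omega$ consisting of $y$ and the random functions. Since $\frac\pi2(2\pi)^{-1/2}<1$, the absolute value of (12) is at most

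$$b\max\{1,\operatorname{vol}(X)^{1/2}\}\sqrt{\Gamma_i(\nu_s)\Gamma_i(\nu_t)}.$$

Summing over $i$ with the Cauchy–Schwarz inequality, and then over $s<t$, gives (10).

(b) By (5), $\int|c_i(z,z')|\,\nu(dz')\le\sqrt{\kappa\Gamma_i(\nu)}$ for every $z$. Since $w_t$ is independent of the past, each term of (9) is at most $\mathbb E_\tau[|w_{s,i}|\,|c_i(z_s,z_t)|\mathbf 1_X(x_t)]$ in absolute value.

Integrate over $z_t$, given the random functions and $z_0,\dots,z_{t-1}$. Use $\varphi\le1$ if $t\ge s+2$, and $|\varphi_i|\le1$ if $t=s+1$. In both cases the term is at most $\sqrt{\kappa\Gamma_i(\nu)}$, and (11) follows by summation. ∎

### C. A Matching Lower Bound

We call the model *fully actuated* if $m=n$, the input is unconstrained, $\mu^0(x,u)=\mu^0(x,0)+u$, and the kernels depend only on the state. Then $g(x,u)=\mu(x,0)+u+f(x)$. The number $\Gamma(\nu_t)$ is the same for all controllers. We denote it by $\Gamma_X$, and its prior value by $\Gamma_X^0$.

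**Theorem 3.** Let the model be fully actuated, and let $x_0$ be uniform on $X$. There is a constant $C$, depending only on $n$, $\kappa$, and $X$, such that for all kernels and all data,

$$C^{-1}\Gamma_X\le\sup_\Pi|\Pr(S_2)-\overline{\Pr}(S_2)|\le C\,\Gamma_X,$$

where the supremum is over deterministic state-feedback controllers.

*Proof.* The upper bound is (10). For the lower bound, assume $\Gamma_X>0$ and choose $i$ with $\Gamma_i\ge\Gamma_X/n$. By (5), some unit vector $v$ has $\int_X|\langle v,\Phi_i\rangle|\,dx\ge\frac12\sqrt{\Gamma_i}$. Splitting $X$ by the sign of $\langle v,\Phi_i\rangle$ gives a set $E\subseteq X$ with

$$\int_E\int_Ec_i(x,x')\,dx\,dx'\ge\frac{\Gamma_X}{16n}.$$

For $\theta,\theta'\in\mathbb R^n$, use the inputs $u_0=\theta-\mu(x_0,0)$ and $u_1=\theta'-\mu(x_1,0)$. Let $J(\theta,\theta')\triangleq\Pr(F)-\overline{\Pr}(F)$ for $F=\{x_0\in E,\ x_1\in E,\ x_2\in X\}$. With $G(v)\triangleq\int_X\varphi(x-v)\,dx$,

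$$J(\theta,\theta')=\frac1{\operatorname{vol}(X)}\int_E\int_E\operatorname{Cov}\big[\varphi(x'-\theta-f(x)),\ G(\theta'+f(x'))\big]\,dx\,dx'.$$

We have

$$\int\theta_i\,\varphi(x'-\theta-f(x))\,d\theta=x_i'-f_i(x),\qquad\int\theta_i'\,G(\theta'+f(x'))\,d\theta'=\int_Xy_i\,dy-\operatorname{vol}(X)f_i(x').$$

Therefore

$$\iint\theta_i\theta_i'\,J(\theta,\theta')\,d\theta\,d\theta'=\int_E\int_Ec_i(x,x')\,dx\,dx'\ge\frac{\Gamma_X}{16n}.\tag{13}$$

We next show that $J$ decays. By Lemma 2, $J$ is an average over $\tau$ of a sum over components $l$ of expressions of the form in (7), with

$$a=-\frac{\mathbf 1_E(x)}{\operatorname{vol}(X)}\,e^{-|y|}\,\partial_l\psi\big(y-\theta-f_0^\tau(x)\big),\qquad a'=\mathbf 1_E(x')\,e^{|y|}\,\psi(x'-y)\,\partial_lG\big(\theta'+f_1^\tau(x')\big).$$

As before, $\omega$ consists of $y$ and the random functions. The set $X$ is bounded, $|\partial_lG(v)|\le Ce^{-|v|}$, and $\mathbb Ee^{2|f_t^\tau(x)|}\le C$. The $L^2$ norms of $a$ and $a'$ are therefore at most $Ce^{-|\theta|}$ and $Ce^{-|\theta'|}$. Hence

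$$|J(\theta,\theta')|\le C\,\Gamma_X\,e^{-|\theta|-|\theta'|}.\tag{14}$$

By (14), there is $R=R(n,\kappa,X)$ such that the region $|\theta|+|\theta'|>R$ contributes at most $\Gamma_X/(32n)$ to (13). Some pair in the remaining region then has $|J(\theta,\theta')|\ge\Gamma_X/C$.

Finally, keep these inputs on $E$ and use $u=v-\mu(x,0)$ outside $E$. This leaves the probabilities of $F$ unchanged. In either model, $x_0$ and $x_1$ have bounded densities given the random functions. Thus $S_2\setminus F$ has probability at most $C\int_X\mathbb EG(v+f(x))\,dx$, which tends to zero as $|v|\to\infty$. The supremum in the theorem is therefore at least $|J(\theta,\theta')|$. ∎

Theorems 1 and 3 together give the exact rate.

**Corollary 1.** In the setting of Theorem 3, fix the kernels and let the $N$ training states be independent and uniform on $X$. With probability at least $1-\delta$,

$$\frac{\Gamma_X^0}{CN}\le\sup_\Pi|\Pr(S_2)-\overline{\Pr}(S_2)|\le\frac CN,$$

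where $C$ depends only on $n$, $\kappa$, $X$, and $\delta$.

We have $\Gamma_X^0>0$ unless the prior variance vanishes almost everywhere on $X$. The rate is thus the same for constant, squared exponential, and arbitrarily rough kernels.

### D. Bounds That Hold at All Times

Probabilistic invariance requires a bound that does not grow with time. Fix a norm $\|\cdot\|$ on $\mathbb R^n$ and $\eta\in(0,1)$, and define

$$\tilde\nu_t(dz)\triangleq e^{-\|x\|}\,dx\,\Pi_t(du|x).$$

**Theorem 4.** Let $x_0$ have a bounded density with bounded support. Suppose that a state-feedback controller satisfies

$$\|\mu(z)\|\le\eta\|x\|+R\quad\text{for }\tilde\nu_t\text{-almost all }z\text{ and all }t,\tag{15}$$

and let $\gamma\triangleq\frac\pi2\sup_t\Gamma(\tilde\nu_t)$. Then, for all $t\ge0$,

$$\sup_E\big|\Pr(z_t\in E)-\overline{\Pr}(z_t\in E)\big|\le C\gamma,\tag{16}$$

$$\mathbb E\,\sup_E\big|\Pr(z_t\in E\mid g)-\overline{\Pr}(z_t\in E)\big|^2\le C\gamma,\tag{17}$$

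where $E$ ranges over Borel sets. The constant $C$ depends only on $n$, $\kappa$, $\|\cdot\|$, $\eta$, $R$, and the initial density.

Inequality (17) concerns the individual plant rather than the posterior average. Only the mean is assumed to be stable. The sampled function may be unbounded and may create traps in which the state stays for a long time.

The controllers of [1] satisfy (15). Their first matrix inequality makes $A+BL$ a contraction in an ellipsoidal norm, and [1, Lemma 1] bounds the nonlinear part of $\mu$. That bound grows with $N$, however. To obtain constants independent of $N$ in Section IV, we prove a statement with a weaker hypothesis. Let

$$d(z)\triangleq\max\{0,\ \|g(z)\|-\eta\|x\|\}.$$

**Lemma 3.** Let $x_0$ be as in Theorem 4, and let $\gamma\ge0$ and $H\ge1$. Suppose that for each $t$ there is a measure $\lambda_t\ge\tilde\nu_t$ with

$$\Big|\int a\,\Phi_i\,d\tilde\nu_t\Big|^2\le\gamma\int a^2\,d\lambda_t\quad\text{for all }i\text{ and all bounded }a,\tag{18}$$

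$$\int\mathbb E\,e^{d(z)^2/H}\,\lambda_t(dz)\le H.\tag{19}$$

Then (16) and (17) hold, with $C$ depending only on $n$, $\|\cdot\|$, $\eta$, $H$, and the initial density.

Theorem 4 follows by taking $\lambda_t$ to be the sum of $\tilde\nu_t$ and the $n$ measures that Lemma 1 provides for $\tilde\nu_t$. Indeed, (15) gives $d\le R+\|f\|$ almost everywhere for $\lambda_t$, which implies (19).

The proof of the lemma starts from the usual perturbation expansion for Markov chains [19] and uses mixing of the resampled chain only. The first-order term has size $\sqrt\gamma$ and mean zero, so the averaged error has size $\gamma$.

*Proof.* Write $w_t=w_t'+w_t''$ with independent summands of density $\psi$. Let $y_{t+1}\triangleq g(z_t)+w_t'$, so that $x_{t+1}=y_{t+1}+w_t''$. Given $g$, the sequence $y_t$ is a Markov chain with transition density

$$P_t(y,y')=\int F(z,g(z))\,\tilde\nu_t(dz),\qquad F(z,v)\triangleq e^{\|x\|}\psi(x-y)\psi(y'-v).$$

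For $t=0$, set $y_0=0$ and replace $\psi(x-y)$ by the initial density. This density is at most $C\psi(x)$, so the upper bounds below also hold for $t=0$, $y=0$.

In the resampled model the transition density is $\bar P_t\triangleq\mathbb EP_t$. Let $\Delta_t\triangleq P_t-\bar P_t$. Let $\alpha_t$ be the law of $y_t$ given $g$, let $\bar\alpha_t$ be its law in the resampled model, and let $e_t\triangleq\alpha_t-\bar\alpha_t$. For $t\ge1$ we identify these measures with their densities.

Put $V_r(y)\triangleq e^{r\|y\|}$, and let $[\sigma]_r\triangleq\int V_r\,d|\sigma|$ for a signed measure $\sigma$. Each estimate below holds for every $r\ge3/(1-\eta)$. The constants may depend on $r$ but not on $t$. The $L^q$ norms are taken over $g$.

*Step 1: One transition.* Both $\psi(v)$ and $|\nabla\psi(v)|$ decay faster than any exponential of $\|v\|$. Moreover, $\|g(z)\|\le\eta\|x\|+d(z)$ and $r\eta+1\le r-2$. Hence

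$$F(z,g(z))+|\nabla_vF(z,g(z))|\le Ce^{rd(z)}\,\frac{V_{r-2}(y)}{V_r(y')}.\tag{20}$$

It follows that

$$P_t(y,y')\le M_{t,r}\frac{V_{r-2}(y)}{V_r(y')},\qquad M_{t,r}\triangleq C\int e^{rd}\,d\tilde\nu_t.\tag{21}$$

By (19), $\lambda_t$ has mass at most $H$. By (19) and Jensen's inequality, every moment of $\int e^{rd}\,d\lambda_t$, and hence of $M_{t,r}$, is bounded uniformly in $t$.

View $P_t(y,y')$ as a function of the normal variables $\xi_{il}$. Its gradient with respect to $(\xi_{il})_l$ is $\int\partial_{v_i}F(z,g(z))\,\Phi_i(z)\,\tilde\nu_t(dz)$. By (18), the squared norm of the full gradient is at most $\gamma\int|\nabla_vF|^2\,d\lambda_t$.

The Gaussian Poincaré inequality [17], applied to a centered function $W$ and to $W^2$, gives $\mathbb EW^4\le C\,\mathbb E|\nabla W|^4$. We apply it with the series for $f$ truncated and pass to the limit, which is justified because $F$ and $\nabla_vF$ are bounded and continuous in $v$. Together with (20), this yields

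$$\|\Delta_t(y,y')\|_{L^4}\le C\sqrt\gamma\ \frac{V_{r-2}(y)}{V_r(y')}.\tag{22}$$

*Step 2: Tails in the fixed model.* Use (21) with $r+1$ in place of $r$, followed by the elementary bound $MV_{r-1}\le\frac12V_r+(2M)^r$. This gives

$$\int P_t(y,y')V_r(y')\,dy'\le\tfrac12V_r(y)+(CM_{t,r+1})^r.\tag{23}$$

Thus $[\alpha_{t+1}]_r\le\frac12[\alpha_t]_r+(CM_{t,r+1})^r$. By Minkowski's inequality, $[\alpha_t]_r$ is bounded in $L^8$ uniformly in $t$. By (21), $\alpha_{t+1}(y')\le M_{t,r}[\alpha_t]_r/V_r(y')$. Hölder's inequality then gives

$$\|\alpha_t(y)\|_{L^4}\le C/V_r(y),\qquad t\ge1.\tag{24}$$

*Step 3: Mixing in the resampled model.* Taking expectations in (23) gives $\bar P_tV_r\le\frac12V_r+K$ for a constant $K\geq 1$.

The measure $\bar P_t(y,\cdot)$ is the law of a sum $\Theta+w'$, where $w'$ has density $\psi$ and is independent of $\Theta$. If $V_r(y)\le5K$, convexity gives $\mathbb EV_r(\Theta)\le\mathbb EV_r(\Theta+w')\le4K$. Hence $V_r(\Theta)\le8K$ with probability at least $1/2$, and

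$$\bar P_t(y,y')\ge\tfrac12\inf\{\psi(y'-v):V_r(v)\le8K\}.$$

The right-hand side is a positive function of $y'$ that does not depend on $y$ or $t$.

We now use [20, Theorem 1.3]. Suppose that a Markov kernel satisfies $PV\le\frac12V+K$ and dominates a fixed nonzero measure from every point of $\{V\le K'\}$, where $K'>4K$. Then it strictly contracts signed measures of mass zero in the norm $\int(1+\beta_0V)\,d|\sigma|$. The number $\beta_0>0$ and the contraction factor $\vartheta<1$ depend only on $K$, $K'$, and the mass of the minorizing measure.

All the $\bar P_t$ with $t\ge1$ therefore contract the same norm, which is equivalent to $[\cdot]_r$. For $\sigma$ of mass zero,

$$[\sigma\bar P_s\cdots\bar P_{t-1}]_r\le C\vartheta^{t-s}[\sigma]_r,\qquad1\le s\le t.\tag{25}$$

*Step 4: First order.* We have $e_0=0$ and

$$e_{t+1}=e_t\bar P_t+\alpha_t\Delta_t.\tag{26}$$

By (22), (24), and Hölder's inequality,

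$$\|(\alpha_t\Delta_t)(y')\|_{L^2}\le\frac{C\sqrt\gamma}{V_r(y')}\int\frac{V_{r-2}(y)}{V_r(y)}\,dy\le\frac{C\sqrt\gamma}{V_r(y')}.\tag{27}$$

For $t=0$, the final bound follows directly from (22). Using (27) with $r+1$ and integrating against $V_r$ gives $\|[\alpha_t\Delta_t]_r\|_{L^2}\le C\sqrt\gamma$. Each $\alpha_t\Delta_t$ has mass zero. Iterating (26) and applying (25) therefore gives

$$\|[e_t]_r\|_{L^2}\le C\sqrt\gamma.\tag{28}$$

The expectation of (21) gives $|(e_t\bar P_t)(y')|\le C[e_t]_r/V_r(y')$. Substituting this, (27), and (28) into (26), we obtain the pointwise bound

$$\|e_t(y)\|_{L^2}\le C\sqrt\gamma/V_r(y).\tag{29}$$

*Step 5: Second order.* Since $\bar\alpha_t$ is deterministic and $\mathbb E\Delta_t=0$, the expectation of (26) is

$$\mathbb Ee_{t+1}=(\mathbb Ee_t)\bar P_t+\mathbb E[e_t\Delta_t].$$

By (22) and (29),

$$\big|\mathbb E[e_t\Delta_t](y')\big|\le\int\|e_t(y)\|_{L^2}\,\|\Delta_t(y,y')\|_{L^2}\,dy\le\frac{C\gamma}{V_r(y')}.$$

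Using this with $r+1$ shows that $[\mathbb E[e_t\Delta_t]]_r\le C\gamma$. This measure also has mass zero, so (25) gives

$$[\mathbb Ee_t]_r\le C\gamma.\tag{30}$$

In both models, $z_t$ is obtained from $y_t$ by the same stochastic kernel, which does not involve $g$. Since $V_r\ge1$, (30) implies (16) and (28) implies (17). ∎

## IV. Safety Controller Design

To combine the comparison with Theorem 1, we relate the closed loop to the sampling distribution.

**Definition 2.** A probability measure $\rho$ *covers* a state-feedback controller with constant $\beta$ if $\int|h|\,d\nu_t\le\beta\int|h|\,d\rho$ for all $t$, all $i$, and all $h\in\mathcal H_i$.

By (5), coverage implies $\Gamma(\nu_t)\le\beta^2\Gamma(\rho)$. The uniform distribution on $X\times U$ covers the following classes of $U$-valued controllers.

- If $U$ is finite, it covers all controllers, with $\beta=\operatorname{vol}(X)\cdot\#U$.
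- If $U$ is compact with nonempty interior and the functions in each $\mathcal H_i$ are affine in $u$, it again covers all controllers. This is because the supremum and $L^1$ norms on $U$ are equivalent for affine functions.
- For the same $U$ and arbitrary kernels, it covers all controllers whose inputs have uniformly bounded conditional densities, such as dithered feedback laws.

A single time-invariant feedback law is also covered by sampling states uniformly and applying that law.

**Theorem 5.** Fix the kernels, and let $x_0$ have a density bounded by $b\ge1$. Let $\mathcal C$ be a class of state-feedback controllers covered by $\rho$ with constant $\beta$. Suppose that the training inputs include $N$ independent samples from $\rho$. With probability at least $1-\delta$, whatever the training outputs are, the following statements hold.

(a) Every $\Pi\in\mathcal C$ satisfies

$$|\Pr(S_T)-\overline{\Pr}(S_T)|\le\varepsilon_N\triangleq b\binom T2\max\{1,\operatorname{vol}(X)^{1/2}\}\,\beta^2\gamma_N.$$

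Any maximizer of $\overline{\Pr}(S_T)$ over $\mathcal C$ therefore maximizes $\Pr(S_T)$ over $\mathcal C$ to within $2\varepsilon_N=O(1/N)$.

(b) Suppose that $U$ is finite, $\rho$ is uniform on $X\times U$, $\beta=\operatorname{vol}(X)\cdot\#U$, and $\mathcal C$ consists of all $U$-valued state-feedback controllers. Then such a maximizer is also within $2\binom T2\beta\sqrt{n\kappa\gamma_N}=O(N^{-1/2})$ of the best history-dependent controller.

*Proof.* Part (a) follows from (8) and (10). For (b), apply (11) with $\nu=\beta\rho$. In the resampled model, dynamic programming gives a state feedback that is optimal among all causal controllers. Comparing both controllers with their resampled values proves the claim. ∎

Dynamic programming for safety [21], run on the state alone with the transition law (3), thus nearly solves the non-Markov problem. Part (b) includes competitors that continue to learn online.

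The theorem is also useful when the real data give no coverage. Add $N$ artificial inputs drawn from $\rho$, draw their outputs once from the posterior predictive distribution, and run the resampled model of the enlarged data set. Averaging the corresponding fixed models over these outputs recovers the original fixed model. Since (a) holds for all outputs, this mixture of Markov chains has error at most $\varepsilon_N$ for all $\Pi\in\mathcal C$, with probability at least $1-\delta$ over the artificial inputs. The construction resembles inducing-point approximations of GPSSMs [22].

We now turn to the criterion of [1]. Define

$$p(\Pi)\triangleq\inf_{t\ge0}\Pr(x_t\in X,\ u_t\in U),$$

and define $\bar p(\Pi)$ in the same way from $\overline{\Pr}$. Let

$$Z\triangleq\{z:\|\mu^0(z)\|\le\eta\|x\|+R\}$$

be the set on which the prior mean is stable, and let $\rho_Z$ be the restriction of $\rho$ to $Z$, without normalization.

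**Theorem 6.** Let $g$ be drawn from the prior, and let the $N$ training inputs be independent samples from $\rho$, independent of $g$. Let $x_0$ have a bounded density with bounded support. Let $\mathcal C$ be the class of state-feedback controllers with $\tilde\nu_t\le\beta\rho_Z$ for all $t$.

With probability at least $1-\delta$ over the training inputs, and then with conditional probability at least $1-\delta$ over the outputs, the left-hand sides of (16) and (17) are at most $C/N$ for all $\Pi\in\mathcal C$ and all $t\ge0$. In particular,

$$\sup_{\Pi\in\mathcal C}|p(\Pi)-\bar p(\Pi)|\le C/N,$$

and any maximizer of $\bar p$ over $\mathcal C$ maximizes $p$ over $\mathcal C$ to within $2C/N$. The constant depends only on $n$, $\kappa$, $\|\cdot\|$, $\eta$, $R$, $\beta$, $\delta$, and the initial density.

*Proof.* Condition on training inputs for which (8) holds. Apply Lemma 1 to $\rho_Z$, and set $\lambda\triangleq\beta\rho_Z+\sum_i\lambda_i$. This measure is concentrated on $Z$, has mass at most $\beta+n$, and dominates every $\tilde\nu_t$.

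Each $\tilde\nu_t$ has density at most $\beta$ with respect to $\rho_Z$, and $\Gamma(\rho_Z)\le\Gamma(\rho)$. Hence (18) holds for all $\Pi\in\mathcal C$ with $\lambda_t=\lambda$ and $\gamma=\frac\pi2\beta^2\gamma_N$.

By (2), $\lambda$ depends only on the training inputs. Given these inputs, $g$ still has its prior law. On $Z$ we have $d\le R+\|g-\mu^0\|$, so the prior expectation of $e^{d(z)^2/H_0}$ is at most $H_0$ for some $H_0=H_0(n,\kappa,\|\cdot\|,R)$. By the tower property,

$$\mathbb E\int\mathbb E\big[e^{d(z)^2/H_0}\mid\mathcal D\big]\,\lambda(dz)\le(\beta+n)H_0,$$

where the outer expectation is over the outputs. By Markov's inequality, (19) holds with $H=(\beta+n)H_0/\delta$ on an event of conditional probability at least $1-\delta$. This event does not depend on the controller. Lemma 3 completes the proof. ∎

For example, let $\mu^0(z)=Ax+Bu$ as in [1], with $B$ of full column rank and $R>0$. Let $\rho$ have density proportional to $e^{-\|x\|}$ on $Z$, and let $v_t$ be uniform on a fixed, sufficiently small ball. For a suitable $\beta$, the class $\mathcal C$ then contains every law $u_t=Lx_t+v_t$ with $\|A+BL\|\le\eta$. Any lower bound on $\bar p$ proved for the Markov chain, by a semidefinite program or otherwise, holds for the GPSSM after subtracting $C/N$.

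## V. Examples

All examples are scalar.

### A. A Constant Kernel

Consider the constant-offset system of [6], $x_{t+1}=\eta x_t+\theta+w_t$, where $\theta$ has prior variance $\kappa$. After $N$ observations, its variance is $s=\kappa/(1+N\kappa)$. As $t\to\infty$, the fixed and resampled models converge to Gaussian laws with the same mean and with variances

$$\frac1{1-\eta^2}+\frac s{(1-\eta)^2}\qquad\text{and}\qquad\frac{1+s}{1-\eta^2}.$$

These differ by a term of order $1/N$. Given $\theta$, the limiting mean is displaced by $(\theta-\mathbb E\theta)/(1-\eta)$, which has order $N^{-1/2}$. The rates that Theorem 6 gives for (16) and (17) are therefore both attained.

### B. A Short Length Scale

Take a fully actuated model with $X=[-1,1]$, uniform $x_0$, and a squared exponential kernel of variance $\kappa$. For fixed $N$, as the length scale tends to zero, the posterior variance tends to $\kappa$ away from the training points.

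Under $u=-\mu(x,0)$, the probability of $S_1$ then tends to $\Pr(\sqrt{1+\kappa}\,|w_0|\le1)$. A model that keeps only the posterior mean predicts $\Pr(|w_0|\le1)$. Its worst-case error over kernels thus does not vanish as $N$ grows. The resampled model obeys Theorem 5 with the same constant at every length scale.

### C. A Known Initial State

The assumption of an initial density is needed for the rate $1/N$. Take a fully actuated model with $X=[0,2\pi]$, any $N$ training points, and

$$k(x,x')=\frac1N\sum_{j=1}^N\cos\big(2^j(x-x')\big).$$

On $L^2(dx/2\pi)$, the prior covariance has $2N$ eigenvalues equal to $1/(2N)$. By (2), the posterior covariance $c$ retains at least $N$ of them. Hence some $x_0\in X$ has $\|c(x_0,\cdot)\|_{L^2}\ge1/(2\sqrt N)$. The $L^1$ and $L^2$ norms of trigonometric polynomials with frequencies $2^j$ are equivalent up to an absolute constant [23, Ch. V]. Therefore

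$$\ell\triangleq\int_X|c(x_0,x')|\,dx'\ge C^{-1}N^{-1/2}.$$

Start at this $x_0$, and choose $E\subseteq X$ with $|\int_Ec(x_0,x')\,dx'|\ge\ell/2$. Repeat the proof of Theorem 3 with $F=\{x_1\in E,\ x_2\in X\}$. The integral in (13) becomes $2\pi\int_Ec(x_0,x')\,dx'$. Taking absolute values in (9) gives (14) with $\ell$ in place of $\Gamma_X$. Some state feedback therefore has error at least $\ell/C$.

Uniformly over kernels and deterministic initial states, the rate $N^{-1/2}$ given by (8) and (11) thus cannot be improved.

## VI. Conclusion

For a GPSSM with nondegenerate Gaussian noise, state feedback, and a bounded initial density, the cut norm of the posterior covariance controls the error of the independence assumption. For fully actuated plants it determines the worst two-step error up to constants. Covering data make the error $O(1/N)$ for every fixed, bounded, continuous kernel. Under the hypotheses of Theorem 6, this rate holds at all times.

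The constants are not optimized. With uniform sampling, the constant in Theorem 5 grows as $\operatorname{vol}(X)^{5/2}$, with volume measured in units of the noise, and the constant in Theorem 6 is not explicit. The bounds therefore do not yet give useful numerical certificates for low-noise systems such as the quadrotor of [1]. Open directions include smaller constants, relative errors for rare failures, and an analogue of Theorem 1 for kernels fitted to the same data.
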